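# Conjugate Gradient Pursuit: A Convergence Proof by a Single Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blumensath and Davies proved that, from the same iterate and with the same selected columns, the Conjugate Gradient Pursuit update leaves a residual no larger than the gradient update does. We prove this by observing that one orthogonal projection maps the gradient search line onto the conjugate gradient search line. The argument needs no Gram matrix, no formula for the decrease in the error and no optimality property over a plane. It also compares the two directions at every common step size. For greedy selection from a spanning dictionary, linear convergence follows with the known constant.**

**We also shorten the proofs of their guarantees for correct element selection under exact recovery, coherence and random matrix conditions. The random matrix guarantee is proved in a corrected form, which restricts the columns an algorithm may use and changes a constant. Examples show that it fails without these corrections.**

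***Index Terms*—Sparse Approximation, Gradient Pursuit, Conjugate Gradients, Weak Selection, Orthogonal Projection.**

## I. INTRODUCTION

Greedy pursuits approximate an observation $\mathbf x\in\mathbb R^M$ by $\Phi\hat{\mathbf y}$, where $\Phi\in\mathbb R^{M\times N}$ and $\hat{\mathbf y}$ has few non-zero entries. Orthogonal Matching Pursuit (OMP) solves a least squares problem each time it selects a column. The Gradient Pursuits of Blumensath and Davies [2] replace this with one line search, along either the gradient or a direction conjugate to the previous one.

The main convergence theorem of [1], Theorem 2 there, says that the second choice is never worse than the first and therefore inherits its convergence bound. Our purpose is to give a simpler proof of this theorem, at full strength.

We know of two earlier routes to such a result. The first calculates the optimal decrease along each direction as a quotient, shows that the numerators agree and compares the denominators. This is the route of [1], where it is adapted from Crowder and Wolfe [3] and uses ten identities and an invertible Gram matrix. Similar calculations appear for Orthomin [4] and, recently, for randomised conjugate gradient least squares [5, Theorem 2.4].

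The second route, the shortest known to us, is local optimality [6], [7, Lemmas 3.2 and 3.3], which is also the plane search described in [8]. One shows that the new residual is orthogonal to the images of two consecutive directions. One then deduces that it is optimal over a plane, and checks that this plane contains the gradient step.

Both routes analyse the outcome of the new line search. We instead compare the two lines before they are searched. Conjugation is an orthogonal projection, and the previous line search has already applied that same projection to the residual. The projection therefore carries one line onto the other, and it cannot lengthen any vector. The underlying orthogonality relations are classical. What we contribute is this use of them, which makes the intermediate results of both routes unnecessary.

The other subject of [1] is whether the selected columns are correct. Here we shorten the proofs, but the ideas are those of [9]–[13].

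### A. Paper Overview

Section II describes the algorithms. Section III states the main result and derives the convergence rates, and Section IV treats element selection. The theorems are proved in the appendices, without using any result of [1] or [2].

### B. Notation

The columns of $\Phi$ are $\phi_i$, and $\Phi_S$ is the sub-matrix indexed by $S$. Its pseudo-inverse is $\Phi_S^\dagger$, and $\sigma(S)=\min_{\|\mathbf z\|=1}\|\Phi_S\mathbf z\|$. The vector $\mathbf g_S$ is $\mathbf g$ with its entries outside $S$ set to zero. Unmarked norms are Euclidean or spectral, and the superscript $[n]$ counts iterations. The orthogonal projection onto $\mathbf v^\perp$ is

$$\mathbf P_{\mathbf v}\mathbf u=\mathbf u-\frac{\langle\mathbf u,\mathbf v\rangle}{\|\mathbf v\|^2}\mathbf v.$$

We read $0/0$ as $0$, so that $\mathbf P_{\mathbf 0}$ is the identity.

## II. STAGEWISE WEAK GRADIENT PURSUIT

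### A. Directional Updates

Start from $\hat{\mathbf y}^{[0]}=\mathbf 0$ and $\Gamma^{[0]}=\emptyset$, and write $\mathbf r^{[n]}=\mathbf x-\Phi\hat{\mathbf y}^{[n]}$. Iteration $n$ has three steps.

1. Calculate $\mathbf g=\Phi^T\mathbf r^{[n-1]}$ and choose $\Gamma^{[n]}\supseteq\Gamma^{[n-1]}$.
2. Choose a direction $\mathbf d^{[n]}$ supported on $\Gamma^{[n]}$, with image $\mathbf v^{[n]}=\Phi\mathbf d^{[n]}$.
3. Set $\hat{\mathbf y}^{[n]}=\hat{\mathbf y}^{[n-1]}+t\mathbf d^{[n]}$, where $t$ minimises $\|\mathbf r^{[n-1]}-t\mathbf v^{[n]}\|$.

The gradient update uses the direction $\mathbf g_{\Gamma^{[n]}}$, whose image we call $\mathbf w^{[n]}=\Phi\mathbf g_{\Gamma^{[n]}}$. All algorithms in this paper halt if $\mathbf g=\mathbf 0$, after which we regard their state as constant.

### B. Element Selection

For $0<\alpha\le1$, the *eligible* indices in iteration $n$ are

$$E^{[n]}=\{i:|g_i|\ge\alpha\|\mathbf g\|_\infty\}.$$

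Stagewise weak selection adds all of them to $\Gamma^{[n-1]}$. Matching Pursuit (MP) selection adds one index that maximises $|g_i|$. Under either rule, $\Gamma^{[n]}$ contains a maximiser.

## III. CONJUGATE GRADIENT PURSUIT

### A. Implementation

Conjugate Gradient Pursuit (CGP) sets $\mathbf d^{[0]}=\mathbf 0$, $\mathbf v^{[0]}=\mathbf 0$ and

$$\mathbf d^{[n]}=\mathbf g_{\Gamma^{[n]}}+\omega^{[n]}\mathbf d^{[n-1]},\qquad \omega^{[n]}=-\frac{\langle\mathbf w^{[n]},\mathbf v^{[n-1]}\rangle}{\|\mathbf v^{[n-1]}\|^2}.$$

In our notation, the image of this direction and the line search in step 3 read

$$\mathbf v^{[n]}=\mathbf P_{\mathbf v^{[n-1]}}\mathbf w^{[n]},\qquad \mathbf r^{[n]}=\mathbf P_{\mathbf v^{[n]}}\mathbf r^{[n-1]}.\tag{1}$$

These are the updates of $\mathbf v$ and $\mathbf r$ that define the algorithm in [1, Section III-A].

### B. Convergence

***Theorem 1:*** For any $\Phi$, $\mathbf x$ and selection rule, every iteration of CGP satisfies

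$$\|\mathbf r^{[n]}\|\le\|\mathbf r^{[n-1]}-t\mathbf v^{[n]}\|\le\|\mathbf r^{[n-1]}-t\mathbf w^{[n]}\|\quad\text{for all }t\in\mathbb R.\tag{2}$$

In particular, the CGP update reduces the residual norm at least as much as the optimal gradient update from the same iterate with the same set $\Gamma^{[n]}$.

Appendix I contains the proof. Theorem 2 of [1] also asserts that CGP obeys the convergence bounds of the gradient method. Since (2) leaves $t$ free, we obtain these by substituting a convenient value.

We first record a standard inequality. If $|S|\le K$ and $\mathbf r=\Phi_S\mathbf z$, then $\|\mathbf r\|^2=\langle\mathbf z,\Phi_S^T\mathbf r\rangle\le\sqrt K\|\mathbf z\|\,\|\Phi_S^T\mathbf r\|_\infty$. As $\sigma(S)\|\mathbf z\|\le\|\mathbf r\|$, this gives

$$\|\Phi_S^T\mathbf r\|_\infty\ge\sigma(S)\|\mathbf r\|/\sqrt K.\tag{3}$$

Let $\zeta_K$ be the restricted isometry constant, that is, the least $\zeta$ such that $(1-\zeta)\|\mathbf z\|^2\le\|\Phi\mathbf z\|^2\le(1+\zeta)\|\mathbf z\|^2$ whenever $\mathbf z$ has at most $K$ non-zero entries.

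***Corollary 1:*** Suppose that each $\Gamma^{[n]}$ contains a maximiser of $|g_i|$. Then CGP satisfies $\|\mathbf r^{[n]}\|^2\le\rho\|\mathbf r^{[n-1]}\|^2$ with $\rho<1$ in the following cases.

(a) If $\Phi$ has rank $M$, one can take

$$\rho=1-\frac{\beta}{\|\Phi\|^2},\qquad\beta=\min_{\|\mathbf u\|=1}\|\Phi^T\mathbf u\|_\infty^2.$$

(b) If $\zeta_K<1$, $\mathbf x\in\operatorname{span}\Phi_S$ and $\Gamma^{[n]}\subseteq S$, where $|S|\le K$, one can take

$$\rho=1-\frac{1-\zeta_K}{K(1+\zeta_K)}.$$

*Proof:* Write $\Gamma=\Gamma^{[n]}$ and let $B\ge\|\Phi_\Gamma\|^2$. We have $\langle\mathbf r^{[n-1]},\mathbf w^{[n]}\rangle=\|\mathbf g_\Gamma\|^2$ and $\|\mathbf w^{[n]}\|^2\le B\|\mathbf g_\Gamma\|^2$. Hence $t=1/B$ in (2) gives

$$\|\mathbf r^{[n]}\|^2\le\|\mathbf r^{[n-1]}\|^2-\|\mathbf g_\Gamma\|^2/B\le\|\mathbf r^{[n-1]}\|^2-\|\mathbf g\|_\infty^2/B.$$

For (a), take $B=\|\Phi\|^2$. Here $\beta>0$ because $\Phi^T$ is injective and the unit sphere is compact. For (b), take $B=1+\zeta_K$ and apply (3) with $\sigma(S)^2\ge1-\zeta_K$. ∎

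These are the two constants given in [1]. For the gradient method, the second is also proved in [14, Theorem 4.1]. If $\Phi$ has rank $M$ and an entire run, without early stopping, selects a set $S$ of at most $K$ indices, then the span condition in (b) is automatic, because (a) gives $\mathbf r^{[n]}\to\mathbf 0$. If $\Gamma^{[n]}$ is only known to contain an eligible index, the same proof applies with $1-\rho$ multiplied by $\alpha^2$.

## IV. RECOVERY ANALYSIS

### A. General Weak MP Algorithms

As in [1], a *general weak MP algorithm* adds some eligible indices to $\Gamma^{[n-1]}$ and then forms a deterministic estimate supported on $\Gamma^{[n]}$.

We call the algorithm *local* if $\Gamma^{[n]}$ and $\hat{\mathbf y}^{[n]}$ are measurable functions of $\mathbf x$, the sets $E^{[1]},\dots,E^{[n]}$ and the columns these sets index. MP, OMP, CGP and their stagewise weak versions are local, with ties broken by index. Locality is needed only in Subsection IV-C.

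### B. Analysis Based on Coherence

For unit norm columns, the cumulative coherence $\mu_1(K)$ is the maximum of $\sum_{i\in S}|\langle\phi_i,\phi_j\rangle|$ over $|S|=K$ and $j\notin S$.

***Theorem 2:*** Let $G$ be a set of $K$ indices, $1\le K<N$, and let $\mathbf e$ be the component of $\mathbf x$ orthogonal to $\operatorname{span}\Phi_G$. Suppose a general weak MP algorithm has $\Gamma^{[n-1]}\subseteq G$ and $\mathbf g\ne\mathbf 0$. Then $E^{[n]}\subseteq G$ under either of the following conditions.

(a) $\mathbf e=\mathbf 0$ and $\max_{j\notin G}\|\Phi_G^\dagger\phi_j\|_1<\alpha$.

(b) The columns have unit norm and, with $a=1-\mu_1(K-1)$,

$$D=\alpha a-\mu_1(K)>0,\qquad\|\mathbf r^{[n-1]}\|^2>\left(1+\frac{Ka}{D^2}\right)\|\mathbf e\|^2.$$

Part (a) is Tropp's exact recovery criterion [9], as used in [10] and [1, Theorem 3]. Part (b), applied to the support of a best $K$-term approximation, gives [1, Theorem 4]. That theorem has $\alpha-(1+\alpha)\mu_1(K)$ in place of $D$. This quantity is at most $D$ and is tacitly assumed positive there.

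The proof in Appendix II uses the largest coefficient argument familiar from [12] and [13, Chapter 5]. Part (b) then needs neither the pseudo-inverse bound nor the singular value bound quoted in [1].

### C. Analysis Based on Random Matrices

Fix $\mathbf y$ with support $G$ of size $K$, $1\le K<N$, and let $\mathbf x=\Phi\mathbf y$. We use the following properties of the admissible random matrices of [11] and [1], with constants $c_1,c_2>0$.

- **A1** The columns are independent.
- **A2** $P\{|\langle\phi_j,\mathbf u\rangle|>\epsilon\|\mathbf u\|\}\le2e^{-c_1\epsilon^2M}$ for each fixed $\mathbf u$, each $j\notin G$ and each $\epsilon>0$.
- **A3** $P\{\sigma(G)\le1/2\}\le e^{-c_2M}$.

***Theorem 3:*** Assume A1–A3, let $L\ge1$ and put $c=\frac14\min\{c_1,c_2\}$. The probability that a local general weak MP algorithm selects an index outside $G$ within $L$ iterations is at most

$$e^{-c_2M}+2L(N-K)e^{-c_1\alpha^2M/(4K)}<4L(N-K)e^{-c\alpha^2M/K}.\tag{4}$$

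If $L\le K$ and $M\ge2c^{-1}\alpha^{-2}K\log(N/\sqrt\delta)$, this is at most $\delta$.

The proof in Appendix III keeps the idea of Tropp and Gilbert [11] of running the algorithm on the correct columns alone. One union bound replaces the conditioning on the singular value, the product over columns and the estimates of that product.

The statement differs from the printed Theorem 6 of [1] in three ways.

1. It assumes locality, which the proof in [1] uses implicitly.
2. It has $\min\{c_1,c_2\}$ where [1] has the maximum.
3. Its measurement count is proportional to $K$. The statement in [1] has $L$, which we read as a misprint, since the proof and corollaries there have $K$.

Appendix IV shows that omitting either of the first two changes makes the theorem false.

## V. DISCUSSION AND CONCLUSION

The conjugate gradient search line is an orthogonal projection of the gradient search line, and this alone proves the comparison in [1, Theorem 2]. The growth of the selected set, which makes the proof in [1] delicate, plays no role because the argument stays in $\mathbb R^M$. For the same reason, the selected columns may be linearly dependent.

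The projection also identifies the case of equality. By Pythagoras,

$$\|\mathbf r^{[n-1]}-t\mathbf w^{[n]}\|^2-\|\mathbf r^{[n-1]}-t\mathbf v^{[n]}\|^2=(t\omega^{[n]})^2\|\mathbf v^{[n-1]}\|^2.$$

If $\mathbf g_{\Gamma^{[n]}}\ne\mathbf 0$, the optimal gradient step size is non-zero. The CGP update is then strictly better unless $\omega^{[n]}=0$, in which case the two updates coincide. As in [1], the comparison concerns updates from a common iterate. It does not order two separate runs, which may select different columns.

## APPENDIX I
## PROOF OF THEOREM 1

Let $\mathbf P=\mathbf P_{\mathbf v^{[n-1]}}$, which is the identity if $n=1$. By (1), $\mathbf P\mathbf w^{[n]}=\mathbf v^{[n]}$ and $\mathbf r^{[n-1]}$ lies in the range of $\mathbf P$. Since the line search minimises over $t$, every $t$ satisfies

$$\|\mathbf r^{[n]}\|\le\|\mathbf r^{[n-1]}-t\mathbf v^{[n]}\|=\|\mathbf P(\mathbf r^{[n-1]}-t\mathbf w^{[n]})\|\le\|\mathbf r^{[n-1]}-t\mathbf w^{[n]}\|.\qquad∎$$

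## APPENDIX II
## PROOF OF THEOREM 2

Write $\mathbf r=\mathbf r^{[n-1]}=\mathbf e+\Phi_G\mathbf z$ and $\gamma=\|\mathbf g\|_\infty>0$, and let $j\notin G$.

(a) The orthogonal projection $\Phi_G\Phi_G^\dagger$ fixes $\mathbf r$. Therefore $|g_j|=|\langle\Phi_G^\dagger\phi_j,\Phi_G^T\mathbf r\rangle|<\alpha\gamma$.

(b) Note that $D>0$ forces $a>0$. An index $i\in G$ maximising $|z_i|$ has $|g_i|\ge a\|\mathbf z\|_\infty$, so $\|\mathbf z\|_\infty\le\gamma/a$. If $j$ were eligible, then

$$\alpha\gamma\le|g_j|\le\|\mathbf e\|+\mu_1(K)\gamma/a,$$

that is, $\gamma\le a\|\mathbf e\|/D$. This would give

$$\|\mathbf r\|^2-\|\mathbf e\|^2=\langle\mathbf z,\Phi_G^T\mathbf r\rangle\le K\gamma^2/a\le Ka\|\mathbf e\|^2/D^2,$$

contrary to the hypothesis. ∎

## APPENDIX III
## PROOF OF THEOREM 3

Run the algorithm on $\mathbf x$ with all columns outside $G$ replaced by zero. Its residuals $\mathbf s^{[0]},\dots,\mathbf s^{[L-1]}$ lie in $\operatorname{span}\Phi_G$. They are functions of $\Phi_G$, so by A1 they are independent of each $\phi_j$ with $j\notin G$.

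By A2, A3 and a union bound, except with probability at most the left side of (4),

$$\sigma(G)>\tfrac12\quad\text{and}\quad|\langle\phi_j,\mathbf s^{[n]}\rangle|\le\frac{\alpha\|\mathbf s^{[n]}\|}{2\sqrt K}\quad(j\notin G,\ 0\le n<L).$$

On this event, (3) gives $|\langle\phi_j,\mathbf s^{[n]}\rangle|<\alpha\|\Phi_G^T\mathbf s^{[n]}\|_\infty$ whenever $\mathbf s^{[n]}\ne\mathbf 0$. At such a residual, the two matrices therefore have the same eligible set, and it lies in $G$. A zero residual halts both runs. By locality and induction, the runs coincide for $L$ iterations and select only indices in $G$.

The inequality in (4) holds because both exponentials on its left are at most $e^{-c\alpha^2M/K}$. The last claim follows from $4K(N-K)\le N^2$. ∎

## APPENDIX IV
## NECESSITY OF THE CORRECTIONS IN THEOREM 3

These examples are not used in the proofs above. Both start from a matrix with independent $\mathcal N(0,1/M)$ entries, with $N=2M$ and $\alpha=1$. For such a matrix,

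$$P\{\sigma(G)\le1-\sqrt{K/M}-s\}\le e^{-Ms^2/2}\qquad(s>0)$$

by [15, Theorem II.13]. It is thus admissible with $c_1=1/2$ and $c_2=1/32$ when $M\ge16K$.

### A. Locality

Let $K$ be a large square, $M=K^{3/2}$, $L=K+1$ and $G=\{1,\dots,K\}$. Follow OMP for $K$ iterations, but in the last of them, with $\Gamma=\Gamma^{[K]}$, use the coefficients

$$\Phi_\Gamma^\dagger\mathbf x-(\Phi_\Gamma^T\Phi_\Gamma)^{-1}\operatorname{sign}(\Phi_\Gamma^\dagger\phi_N).$$

In iteration $K+1$, select every eligible index. The definition in [1] permits this, since it allows the estimate to depend on all of $\Phi$.

Put $\mathbf h=\Phi_G^\dagger\phi_N$. If the first $K$ iterations make no error, then almost surely $\Gamma=G$. In iteration $K+1$ we then have $|g_i|=1$ on $G$ and $g_N=\|\mathbf h\|_1$. Success therefore requires $\|\mathbf h\|_1<1$.

Row $i$ of $\Phi_G^\dagger$ has inner product $1$ with $\phi_i$. Given $\Phi_G$, the entry $h_i$ is thus a centred normal variable with variance at least $1/(M\|\phi_i\|^2)$. Bounding its density and using $\mathbb E\|\phi_i\|\le1$ gives $P\{|h_i|<2/K\}\le2\sqrt M/K$.

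If $\|\mathbf h\|_1<1$, more than $K/2$ of these events occur. By Markov's inequality, the probability of success is at most $4\sqrt M/K=4K^{-1/4}$. The failure probability thus tends to one, while the right side of (4) tends to zero for any fixed $c>0$.

### B. The Constant

Let $K=L=1$, $\mathbf x=\phi_1$ and $M$ be large. Multiply the first Gaussian column by an independent scalar, equal to $\eta\in(0,1)$ with probability $p=e^{-M/20}$ and to $\eta'>0$ otherwise, where $p\eta^2+(1-p)\eta'^2=1$. We have $1\le\eta'^2\le2$ and $p+e^{-M/32}\le e^{-M/40}$, so the matrix is admissible with $c_1=1/4$ and $c_2=1/40$.

When the scalar is $\eta$, the entry $g_1$ is proportional to $\eta^2$, whereas $g_2$ is proportional to $\eta$ and is almost surely non-zero. For $\eta$ small enough, MP therefore fails with probability at least $\frac12e^{-M/20}$. For large $M$, this exceeds the bound $4(N-1)e^{-M/16}$ that $c=\frac14\max\{c_1,c_2\}$ would give.
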